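# THE ORDER OF THE "TWINS" PREDICATE

Claude

*Autonomous unpublished manuscript*

**Introduction.** This paper concerns the difficulty of deciding whether a figure is made of two copies of something. As an example, let $X$ be a finite set of squares in one row, and ask whether it is the disjoint union of a set $Y$ and the same set moved one step to the right. This happens exactly when every unbroken run of $X$ has even length. A similar test works for any motion named in advance, and it can be carried out by adding terms that each inspect at most four points.

Now leave the motion unspecified. Let the retina $R$ be an $n\times n$ array, either lying in the plane or closed up into a torus. For $X\subset R$ put

$$\psi_{\text{TWINS}}(X)=\lceil\, X=Y\cup gY \text{ and } Y\cap gY=\emptyset, \text{ for some set } Y \text{ and some congruence } g\,\rceil .$$

The congruences are all the symmetries of the square mesh: translations, rotations, reflections and glide reflections. The set $Y$ need not be connected.

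The *order* of a predicate is the least $D$ for which it is a linear threshold function of predicates that each depend on at most $D$ points. In [6, §VI] Minsky and Papert listed "Twins" among the predicates whose order they expected to be unbounded, but gave no proof. We prove this for both kinds of retina, and on the torus we find the exponent:

*On the $n\times n$ torus, the order of $\psi_{\text{TWINS}}$ is $|R|^{1/2+o(1)}$.*

More exactly, it lies between $n\,e^{-O(\sqrt{\ln n})}$ and $O(n\ln^{3/2}n)$. The lower bound uses glide reflections, and we do not claim it when only translations are admitted.

*On the $n\times n$ planar retina, the order of $\psi_{\text{TWINS}}$ is at least $2^{(1-o(1))\ln n/\ln\ln n}$.*

This exceeds every power of $\ln|R|$. The upper bound $O(n\ln^{3/2}n)$ also holds in the plane, but there we have not closed the gap.

**Background of This Study.**

(a) *Predicates with an unknown motion.* An unspecified motion does not by itself force a high order. Minsky and Papert later showed, by "stratification" [7, Chapter 7], that symmetry of a one-dimensional figure about an unknown center has bounded order. So does translation-equivalence of two figures shown on separate retinas. In $\psi_{\text{TWINS}}$ the two copies are mixed on one retina, and many different motions may split the same figure. We know of no earlier proof that its order is unbounded.

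(b) *The exponent one-third.* The one-in-a-box theorem of [6] gives order $m$ from $4m^3$ points. It will serve in the plane, but it cannot reach the exponent $1/2$. No other conjunctive or disjunctive form of polynomial size does better by more than a logarithmic factor, as Klivans and Servedio proved [5].

(c) *Surjectivity.* Bun and Thaler [4] reached the exponent $1/2$ with the predicate "every color occurs in this list of colored items." Sherstov and Wu [11] obtained larger exponents with deeper circuits. In the surjectivity problem each item chooses its color independently. The figures we construct allow much less freedom: the $k^2$ items come in $k$ groups, and all the items present in a group must have the same color. Our main step (§III) shows that the order is still $k$, up to logarithmic factors. The proof is an extremal argument and does not use the dual polynomials of [4] and [11].

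(d) *Sums that do not interfere.* To draw such a group on the retina we use Behrend's spheres [3]. We use them in the manner familiar from graphs that are unions of large induced matchings (Ruzsa and Szemerédi [10]; Alon, Moitra and Sudakov [1]).

I. **Congruences and runs.** We use the following conventions.

(i) The toroidal retina is $\mathbf Z_n^2$, and the planar retina is $\{0,\dots,n-1\}^2\subset\mathbf Z^2$. A congruence is a map $p\mapsto Mp+v$ of $\mathbf Z_n^2$ or $\mathbf Z^2$, where $M$ is one of the eight signed permutation matrices.

(ii) We write $x_p=\lceil p\in X\rceil$. By the positive normal form theorem [6, §I], the order of $\psi$ is the least degree of a real polynomial in the $x_p$ that is positive exactly when $\psi$ holds. A predicate and its negation have the same order.

(iii) We say that $g$ *splits* $X$ if $X$ is the disjoint union of $Y$ and $gY$ for some $Y$. Each point $p$ of $X$ then has a *partner*, $gp$ or $g^{-1}p$, and distinct points have distinct partners. If $g$ splits $X$, so does $g^{-1}$.

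(iv) A *run* of $X$ under $g$ is a maximal set of consecutive points of an orbit of $g$ that all lie in $X$. A finite orbit contained in $X$ counts as one run.

**Lemma 1.** *The congruence $g$ splits $X$ if and only if every run of $X$ under $g$ has even length.*

**Proof.** A splitting is a partition of $X$ into two-point sets $\{p,gp\}$. Each such pair lies within one run, and a run can be divided into such pairs exactly when its length is even. Q.E.D.

**Remark.** For a fixed $g$, the predicate $\lceil g \text{ splits } X\rceil$ has order at most 4. On an orbit of odd length, the equations $y_p+y_{g^{-1}p}=x_p$ have a unique real solution, linear in $x$, and we form $\sum y_p^2(1-y_p)^2$. On any other orbit we form $\sum(1-x_p)(1-x_q)\sigma_{pq}^2$. Here $\sigma_{pq}$ is the alternating sum of the values strictly between $p$ and $q$, a full turn being allowed, and $p,q$ range over the points of the orbit in or next to $R$. The total of these nonnegative polynomials vanishes exactly when $g$ splits $X$.

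*An Upper Bound.* We quote one result. If a formula in $\wedge,\vee,\neg$ has $s$ occurrences of variables, then for $0<\eta<1/3$ there is a polynomial of degree $O(\sqrt s\,\ln(1/\eta))$ within $\eta$ of its value at every Boolean input. This follows from Reichardt's $O(\sqrt s)$ bound on quantum queries [8], repetition, and the passage from queries to polynomials in [2].

**Theorem.** *On either retina, $\psi_{\text{TWINS}}$ has order $O(n\ln^{3/2}n)$.*

**Proof.** Call a binary word *bad* if it contains a block $01^j0$ with $j$ odd. A word $uv$ is bad if and only if $u$ is bad, or $v$ is bad, or $u$ ends in $01^i$ and $v$ begins with $1^j0$, where $i+j$ is odd.

The statement that $v$ begins with $1^j0$ for some even $j$ is expressed by

$$\bar v_1\vee\bigl(v_2\wedge(\bar v_3\vee(v_4\wedge\cdots))\bigr),$$

terminated by FALSE. This uses each letter at most once. The same is true for odd $j$, and for the end of $u$. Repeated halving therefore gives a formula of size $O(l\ln l)$ for badness of a word of length $l$.

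Fix $g$. For each finite orbit lying in $R$, test the word obtained by going round it twice. If the orbit has odd length, test also whether it lies wholly in $X$. In the plane, pad every other maximal stretch of an orbit inside $R$ with a zero at each end, and test that word. By Lemma 1 we obtain a formula of size $O(n^2\ln n)$ for $\lceil g\text{ splits }X\rceil$.

Only $T=O(n^2)$ congruences carry some point of $R$ into $R$. Approximate each of their formulas within $1/(4T)$, and add the polynomials. The sum has degree $O(n\ln^{3/2}n)$. It is at least $3/4$ when $\psi_{\text{TWINS}}$ holds, and at most $1/4$ otherwise. Q.E.D.

II. **Two inequalities for polynomials.** Both are classical in method.

**Lemma 2.** *Let $f$ be a real polynomial of degree at most $D$, with $|f|\le1$ on an interval of length $\lambda$. At a real point at distance $\delta$ from the interval,*

$$|f|\le\exp\bigl(2D\sqrt{\delta/\lambda}\bigr).$$

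**Proof.** By the extremal property of the Chebyshev polynomial [9], $|f|\le\cosh Dy$, where $\cosh y=1+2\delta/\lambda$. Since $\cosh y\ge1+y^2/2$, we have $y\le2\sqrt{\delta/\lambda}$. Q.E.D.

**Lemma 3.** *There is an absolute constant $C$ with the following property. Let $f$ be a polynomial of degree at most $D$, let $B\ge\max(D,10)$, and suppose that $|f(x)|\le e^{B\sqrt x}$ on $[0,1]$. Then*

$$|f(x)-f(0)|\le C\,(B\ln B)^2\,|x|\qquad\text{whenever } |x|\le(B\ln B)^{-2}.$$

**Proof.** By Schwarz's lemma, it is enough to bound $|f|$ by an absolute constant on the complex disc $|x|\le(B\ln B)^{-2}$.

Substitute $x=-(1-\zeta)^2/(4\zeta)$. Then $T(\zeta)=\zeta^Df(x)$ is a polynomial in $\zeta$. At a point $\omega$ of the unit circle we have $x=|1-\omega|^2/4\in[0,1]$, so

$$\ln|T(\omega)|\le \tfrac B2|1-\omega| .$$

Given $x$ in the disc, choose the corresponding $\zeta$ with $|\zeta|\le1$. Then $|1-\zeta|\le2\sqrt{|x|}\le\epsilon$, where $\epsilon=2/(B\ln B)$. If $|\zeta|=1$, the last display bounds $T(\zeta)$. Otherwise apply Poisson's inequality to the subharmonic function $\ln|T|$, and use $|1-\omega|\le|1-\zeta|+|\omega-\zeta|$:

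$$\ln|T(\zeta)|\le\frac B2\left(|1-\zeta|+\frac{1-|\zeta|^2}{2\pi}\int_0^{2\pi}\frac{dt}{|e^{it}-\zeta|}\right).$$

With $\delta=1-|\zeta|\le\epsilon$, the integral is $O(\ln(1/\delta))$. Hence $\ln|T(\zeta)|\le O(B\epsilon\ln(1/\epsilon))=O(1)$. Finally, $|\zeta|^{-D}\le(1-\epsilon)^{-B}=O(1)$. Q.E.D.

III. **The "one-color-to-a-box" theorem.** Take $k$ boxes, each with $k$ slots, and $m$ colors, where

$$L=\ln k,\qquad m=\lfloor k/L^2\rfloor .$$

A box is either empty or in a state $(c,S)$. The latter means that tokens of the single color $c$ occupy the nonempty set $S$ of its slots. A *filling* assigns a state to each box. It is *complete* if every color occurs. Let $z_{jci}$ be 1 if slot $i$ of box $j$ holds a token of color $c$, and 0 otherwise.

**Theorem (One color to a box).** *Let $k$ be sufficiently large. Suppose that a polynomial $P$ in the $z_{jci}$ satisfies $P\le0$ on all complete fillings and $P>0$ on all incomplete fillings. Then $P$ has degree greater than $k/L^3$.*

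We shall average $P$ over random fillings, and choose the distribution that makes the average nearly as large as possible in relation to a certain cost. The choice ranges over formal distributions, which may call for more boxes than there are. The cost favors gathering tokens into fewer boxes, and this will force the chosen distribution to be a true one.

Suppose, then, that $P$ has degree at most $D$, and set

$$D=\lfloor k/L^3\rfloor,\qquad B=k/L^{7/4},\qquad p_0=8L/k^2 .$$

We may take $P$ to be multilinear. All estimates in this section are for large $k$.

*Random Fillings.* A *mixture* is a finite real linear combination $\nu$ of point masses $\delta_{c,p}$, where $c$ is a color and $0<p\le1$. The mass $\delta_{c,p}$ stands for a box in which each slot receives a token of color $c$ independently with probability $p$. Accordingly, give the state $(c,S)$ the weight

$$\sum_p\nu(c,p)\,p^{|S|}(1-p)^{k-|S|}.$$

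The states of color $c$ have total weight

$$\ell_c(\nu)=\sum_p\nu(c,p)\bigl(1-(1-p)^k\bigr).$$

Put $\ell(\nu)=\sum_c\ell_c(\nu)$, and give the empty state the weight $1-\ell(\nu)$. Weight each filling by the product of the weights of its $k$ states, and let $F(\nu)$ be the weighted sum of the values of $P$.

Call $\nu$ *proper* if $\nu\ge0$ and $\ell(\nu)\le1$. In that case $F(\nu)$ is the expectation of $P$ for independently filled boxes. In particular,

$$F(\nu)>0\quad\text{if $\nu$ is proper and gives no mass to some color.}\tag{1}$$

For any mixture define the moments

$$M_{c,r}=\sum_p\nu(c,p)\,p^r,\qquad r\ge1 .$$

A product of $r$ distinct variables belonging to one box has weighted sum $M_{c,r}$ if they all have color $c$. It vanishes if two colors are involved. Therefore

$$F\text{ is a polynomial in the }M_{c,r},\text{ of degree at most $D$ when $M_{c,r}$ is given degree $r$.}\tag{2}$$

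Let $\beta=\sum_c\delta_{c,p_0}$. Since $kp_0\to0$,

$$4L/k\le\ell_c(\beta)\le8L/k,\qquad \ell(\beta)\le 8/L .\tag{3}$$

For a number $\theta\ge1$ and a mixture $\mu\ge0$ define the *cost*

$$\Phi(\theta,\mu)=B\theta+B\int\sqrt p\,d\mu+s(\mu),$$

where $s(\mu)$ is the number of colors to which $\mu$ gives mass. Put

$$G=\sup_{\theta\ge1,\ \mu\ge0}|F(\theta\beta+\mu)|\,e^{-\Phi(\theta,\mu)} .$$

Every moment of $\theta\beta+\mu$ is at most $\theta+\int\sqrt p\,d\mu$. So (2) shows that $G$ is finite.

**Lemma 4.** *For $1\le\theta\le6$, every $\mu\ge0$ and every color $c$,*

$$\bigl|F(\theta\beta+\mu-\theta\delta_{c,p_0})-F(\theta\beta+\mu)\bigr|\le\tfrac14\,G\,e^{\Phi(\theta,\mu)} .$$

**Proof.** Start from the moments of $\theta\beta+\mu$, and add $up^{r-1}$ to $M_{c,r}$ for every $r$. By (2), the resulting value of $F$ is a polynomial $H(u,p)$ of total degree at most $D$. For $0<p\le1$,

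$$H(u,p)=F\bigl(\theta\beta+\mu+(u/p)\delta_{c,p}\bigr).$$

If also $u\ge0$, the added mass raises the cost by at most $1+Bu/\sqrt p$. Now restrict $H$ to a line:

$$f(x)=H\bigl(x/2,\ (\theta+1)p_0+x/2\bigr).$$

For $0\le x\le1$ we have $0<p\le1$ and $u/\sqrt p\le\sqrt x$. Hence

$$|f(x)|\le G\,e^{\Phi(\theta,\mu)+1}\,e^{B\sqrt x}.$$

The two values to be compared are $f(-2\theta p_0)$ and $f(0)$. Since $(B\ln B)^2p_0\le8L^{-1/2}$ tends to zero, Lemma 3 gives the result. Q.E.D.

It follows that $G>0$. For otherwise Lemma 4 would give $F(\beta-\delta_{c,p_0})=0$, contrary to (1) and (3).

*The Extremal Mixture.* Fix $\theta\ge1$ and $\mu\ge0$ such that, with $\nu=\theta\beta+\mu$ and $\Phi=\Phi(\theta,\mu)$,

$$|F(\nu)|\ge\tfrac12\,G\,e^{\Phi}.\tag{4}$$

**Lemma 5.** *This pair satisfies*

(a) $\theta\le3$;

(b) $s(\mu)\le6D+3$;

(c) $\displaystyle B\int_{p\le a}\sqrt p\,d\mu\le15D\sqrt a$ *for every $a$ with $1/k\le a\le1$.*

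**Proof.** In each part we place $F(\nu)$ on a polynomial of one variable, whose degree is at most $D$ by (2). The definition of $G$ bounds this polynomial on an interval, and Lemma 2 carries the bound back to $F(\nu)$.

(a) Suppose $\theta>3$. For $1\le t\le2$ we have $|F(t\beta+\mu)|\le Ge^{\Phi-B(\theta-2)}$. Lemma 2 and (4) give

$$\tfrac12\le\exp\bigl(-B(\theta-2)+2D\sqrt{\theta-2}\bigr)\le e^{2D-B},$$

which is false.

(b) Write $s=s(\mu)$. Form $\mu'$ from $\mu$ by keeping the part belonging to each color independently with probability $x$. Each monomial in (2) involves at most $D$ colors. So the expectation of $F(\theta\beta+\mu')$ is a polynomial in $x$ of degree at most $D$, and it equals $F(\nu)$ at $x=1$.

Each of the $s$ colors that is discarded lowers the cost by at least 1. For $0\le x\le\frac12$ the polynomial is therefore bounded in absolute value by

$$Ge^{\Phi}\bigl(x+(1-x)/e\bigr)^s\le Ge^{\Phi-s/3}.$$

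Thus $\frac12\le e^{2D-s/3}$, and (b) follows.

(c) Let $\Phi_a$ denote the left side of (c). Replacing $\mu$ by $x\mu$, with $0\le x\le\frac12$, lowers the cost by at least $\Phi_1/2$. Hence $\frac12\le e^{2D-\Phi_1/2}$, and $\Phi_1\le6D$. This proves (c) for $a\ge\frac14$.

Now let $1/k\le a<\frac14$. For $1\le\lambda\le1/a$, make the replacement

$$\tau\,\delta_{c,p}\ \longmapsto\ (\tau/\lambda)\,\delta_{c,\lambda p}$$

in every term of $\mu$ with $p\le a$. This puts the same expected number of tokens into fewer boxes. The contribution of these terms to $M_{c,r}$ is multiplied by $\lambda^{r-1}$. So $F$ becomes a polynomial in $\lambda$ of degree at most $D$, equal to $F(\nu)$ at $\lambda=1$.

The part $\Phi_a$ of the cost becomes $\Phi_a/\sqrt\lambda$, and the rest is unchanged. On the interval $[2,1/a]$ the cost is thus lower by at least $\Phi_a/4$. This interval has length at least $1/(2a)$, and lies at distance 1 from $\lambda=1$. Therefore

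$$\Phi_a/4\le\ln2+2D\sqrt{2a}.$$

Since $D\sqrt a\ge D/\sqrt k\ge1$, this gives $\Phi_a\le15D\sqrt a$. Q.E.D.

**Corollary.** *We have $\ell(\nu)\le\frac12$, $\ \Phi\le k/4$, and $s(\mu)<m$.*

**Proof.** We use $\ell(\mu)\le\int\min(1,kp)\,d\mu$. On $p\le1/k$ the integrand is at most $\sqrt{kp}$, so by (c) this range contributes at most $15D/B$.

The remaining values of $p$ are covered by $O(L)$ intervals $(a/2,a]$ with $1/k\le a\le1$. By (c), each has mass at most $15\sqrt2\,D/B$. Hence

$$\ell(\mu)=O(DL/B)=O(L^{-1/4}).$$

Also $\ell(\theta\beta)\le24/L$, by (3) and (a). This proves the first assertion. The others follow from $\Phi\le3B+21D+3$ and $6D+3<m$. Q.E.D.

**Proof of the theorem.** By the corollary, $\nu$ is proper. By (4), $F(\nu)\ne0$. We exclude each sign in turn.

(i) *$F(\nu)$ is negative.* Choose a color $c$ to which $\mu$ gives no mass. The mixture $\nu-\theta\delta_{c,p_0}$ is proper and omits $c$, so $F$ is positive there by (1). But Lemma 4 and (4) make it at most $-\frac14Ge^\Phi$.

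(ii) *$F(\nu)$ is positive.* Fill the boxes according to $\nu$, and write $\ell_c=\ell_c(\nu)$. Color $c$ is absent with probability $(1-\ell_c)^k$. Conditional on its absence, the boxes are still independent, and they are filled according to

$$\nu_c=\rho\theta\beta+\rho\mu_c-\rho\theta\,\delta_{c,p_0}.$$

Here $\mu_c$ is $\mu$ with color $c$ deleted, and $\rho=1/(1-\ell_c)\le1+2\ell_c\le2$. We have $\rho\theta\le6$ and

$$\Phi(\rho\theta,\rho\mu_c)\le\rho\Phi\le\Phi+k\ell_c/2 .$$

So Lemma 4 gives $F(\nu_c)\le\frac54Ge^{\Phi+k\ell_c/2}$.

Now $P$ is positive when some color is absent, and nonpositive otherwise. Therefore

$$F(\nu)\le\sum_c(1-\ell_c)^kF(\nu_c)\le\tfrac54\,Ge^{\Phi}\sum_ce^{-k\ell_c/2}.$$

By (3), $k\ell_c\ge4L$, so the last sum is at most $m/k^2$. This contradicts (4). Q.E.D.

IV. **Twins on the torus.** We shall represent the colors by the glide reflections

$$g_c(x,y)=(x+1,\ c-y),\qquad c\in\mathbf Z_n .$$

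*Bands.* For $A,A'\subset\mathbf Z_n$, the *band* $(A,A')$ consists of four consecutive columns, with an empty column on each side. The four columns contain points at the heights in

$$A,\qquad \mathbf Z_n\setminus A',\qquad \mathbf Z_n\setminus A,\qquad A',$$

respectively. An orbit of $g_c$ that enters at height $y$ reads the word $(a,\,1-b,\,1-a,\,b)$, where $a=\lceil y\in A\rceil$ and $b=\lceil c-y\in A'\rceil$. The possibilities are:

| $(a,b)$ | $(0,0)$ | $(1,0)$ | $(0,1)$ | $(1,1)$ |
|---|---|---|---|---|
| word | 0110 | 1100 | 0011 | 1001 |

Only the last word has a run of odd length. By Lemma 1,

$$g_c\text{ splits the band }(A,A')\iff c\notin A+A'.\tag{5}$$

A band can therefore forbid a motion. We need many ways of forbidding a chosen motion while leaving the other candidates available.

**Lemma 6.** *For large $n$ there are an integer $k$ with $n\,e^{-O(\sqrt{\ln n})}\le k\le n/100$, a set $V$ of $k$ integers in $[1,n/10]$, and for each $c\in V$ a set $A_c\subset\mathbf Z_n$ of $k$ elements, such that in $\mathbf Z_n$*

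$$(c+A_c-A_c)\cap V=\{c\}.$$

**Proof.** Put

$$d=\lfloor\sqrt{\ln n}\rfloor,\qquad K=\lfloor\tfrac12(n/10)^{1/d}\rfloor,\qquad k=\lfloor K^{d-2}/d\rfloor .$$

Since $4^{-d}n/10\le K^d\le2^{-d}n/10$ and $K^2\le n^{2/d}$, the number $k$ has the stated size.

Inner products of vectors in $\{1,\dots,K\}^d$ take at most $dK^2$ values. So there is a set $V$ of $k$ such vectors, all of the same length. For the same reason, each $c\in V$ has a set $A_c$ of $k$ such vectors that all have the same inner product with $c$. For $a,a'\in A_c$,

$$|c+a-a'|^2=|c|^2+|a-a'|^2 .$$

Hence $c+a-a'$ lies in $V$ only when $a=a'$.

Now read the vectors as integers in base $2K$. These lie in $[1,n/10]$, so a relation $c+a-a'-c'\equiv0\pmod n$ is an equation between integers. Its coordinates have absolute value less than $2K$, so it is also an equation between vectors. Q.E.D.

**Theorem.** *On the $n\times n$ torus, $\psi_{\text{TWINS}}$ has order at least $n\,e^{-O(\sqrt{\ln n})}$.*

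**Proof.** Take $k$ from Lemma 6. Keep only $m=\lfloor k/\ln^2k\rfloor$ elements of $V$, and use them as the colors. Enumerate each $A_c$ as $a_{c1},\dots,a_{ck}$, and put $W=\lfloor n/4\rfloor$.

To a filling of $k$ boxes we associate a figure $X$ with three parts:

1. Columns 0 and 1 are full.
2. For $j=1,\dots,k$, a band $(A,A')$ occupies columns $5j,\dots,5j+3$. If box $j$ is in state $(c,S)$, then $A=\{a_{ci}:i\in S\}$ and $A'=c-A$. If the box is empty, then $A=A'=\emptyset$.
3. A *guard band* $(\mathbf Z_n\setminus V,\{0\})$ occupies columns $W-3,\dots,W$.

All other columns are empty. Note that $5k+3<W/3$, that column $W$ contains exactly one point, and that no column of the guard band is full.

In band $j$,

$$\lceil y\in A\rceil=\sum_{c,i:\ a_{ci}=y}z_{jci},\qquad \lceil y\in A'\rceil=\sum_{c,i:\ c-a_{ci}=y}z_{jci}.$$

So on fillings, each point variable of $X$ is an affine function of the $z_{jci}$. By §III, it remains only to prove that $\psi_{\text{TWINS}}(X)$ holds exactly when the filling is incomplete.

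Every $g_c$ splits the two full columns. By (5), it splits the guard band exactly when $c\in V$. For $c\in V$, Lemma 6 and (5) show that it splits band $j$ exactly when box $j$ does not contain color $c$. Thus some $g_c$ splits $X$ if and only if the filling is incomplete.

We now show that no other congruence $g$ can split $X$.

(a) *$g$ exchanges rows and columns.* The partners of the $n$ points of column 0 lie in at most two rows. These rows contain at most $2(W+1)<n$ points of $X$, which is too few.

(b) *$g$ sends column $x$ to column $t-x$.* So does $g^{-1}$. Hence columns $x$ and $t-x$ contain equally many points. The reflection must preserve the unique longest stretch of empty columns, so it exchanges columns 0 and $W$. But these contain $n$ points and one point.

(c) *$g$ sends column $x$ to column $x+t$.* Replacing $g$ by its inverse if necessary, take $0\le t\le n/2$. We cannot have $t=0$, for the point in column $W$ would have no partner.

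Columns $-t$ and $W+t$ are then empty. So column $t$ is full, and column $W-t$ is occupied. The first condition gives $t=1$ or $5\le t\le5k+3$. In the latter case $2W/3<W-t\le W-5$, and the second condition fails. Hence $t=1$.

Thus $g$ is either some $g_c$ or a translation $(x,y)\mapsto(x+1,y-c)$. An orbit of this translation entering the guard band at height $y$ reads

$$\lceil y\notin V\rceil,\quad\lceil y\ne c\rceil,\quad\lceil y-2c\in V\rceil,\quad\lceil y=3c\rceil .$$

If $c\notin V$, the choice $y=c$ gives a run of length one. If $c\in V$, let $v$ be the largest element of $V\setminus\{c\}$, and take $y=v+2c$. Since $V\subset[1,n/10]$, we have $y\notin V$, and the word is 1110. In either case Lemma 1 excludes the translation.

The order of $\psi_{\text{TWINS}}$ therefore exceeds $k/\ln^3k$. Q.E.D.

With §I, this establishes the exponent $1/2$ on the torus. The construction also has a consequence that involves no geometry.

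**Corollary.** *There are explicit formulas of polynomial size on $N$ variables, each a conjunction of disjunctions of products of two variables, whose order is at least $N^{1/2-o(1)}$.*

**Proof.** On $N=2kn$ variables take

$$\bigwedge_{c\in V}\ \bigvee_{j\le k}\ \bigvee_{y\in\mathbf Z_n}\ u_{j,y}\,u'_{j,c-y}.$$

Substitute for $u_{j,\cdot}$ and $u'_{j,\cdot}$ the indicators of the sets $A$ and $A'$ of band $j$. The formula then states that the filling is complete, and §III applies. Q.E.D.

With single literals in place of the products, the exponent could not exceed $1/3$, by [5]. The usual formula for surjectivity uses products of logarithmically many literals.

V. **Twins in the plane.** The preceding argument does not carry over. If a horizontal glide reflection splits a finite planar figure, its axis lies midway between the highest and lowest occupied rows, so the axis cannot be varied. We use instead horizontal translations whose lengths divide a common number.

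We shall apply the one-in-a-box theorem [6, §III]: given $m$ disjoint sets of $4m^2$ points each, the predicate that a figure meets all of them has order at least $m$.

**Theorem.** *On the $n\times n$ planar retina, $\psi_{\text{TWINS}}$ has order at least $2^{(1-o(1))\ln n/\ln\ln n}$.*

**Proof.** Let $\Delta$ be the product of the first $r$ odd primes, with $r$ as large as possible subject to $4\Delta\le n$. By the prime number theorem,

$$r\sim\ln n/\ln\ln n,\qquad \Delta=n^{1-o(1)} .$$

All but two of the $2^r$ divisors of $\Delta$ lie in $[3,\Delta/3]$. This range is covered by $O(\ln n)$ intervals whose endpoints have ratio at most $1.1$. So there are divisors $U\le U'$ in this range, with $U'\le1.1\,U$, such that the set $V$ of all divisors in $[U,U']$ has size

$$m=\Omega(2^r/\ln n).$$

*Rows with Holes.* Say that a set of integers *accepts* $w>0$ if translation by $w$ splits it. The interval $[0,2\Delta)$ accepts $w$ exactly when it meets every residue class modulo $w$ in an even number of points. These counts differ by at most one, so they must then be equal. Thus $[0,2\Delta)$ accepts precisely the divisors of $\Delta$.

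Let $w$ divide $\Delta$, and call $\lfloor x/w\rfloor$ the *rank* of $x$. Remove some points, to be called holes, from $[0,2\Delta)$ or $[0,4\Delta)$. By Lemma 1, the remainder accepts $w$ exactly when the ranks of the holes in each residue class, taken in increasing order, follow the pattern

$$\text{even, odd, }\dots,\text{ even, odd}.$$

A class with no holes is allowed. Since $\Delta/w$ is odd, adding $\Delta$ preserves the class of a point and changes the parity of its rank. We use two kinds of row.

(i) For $0\le b<2\Delta$ let

$$J_b=[0,4\Delta)\setminus\{b,\ b+\Delta\}.$$

It accepts a divisor $w$ exactly when $\lfloor b/w\rfloor$ is even. For each divisor $w<U$, the set $J_w$ rejects $w$ and accepts all of $V$. The set $J_{\Delta+U'}$ rejects every divisor $w>U'$, for which the rank is $\Delta/w$. It accepts every $w\in V$, for which the rank is $\Delta/w+1$.

Thus a list of at most $2^r$ sets $J_b$ leaves just the members of $V$ as commonly accepted divisors.

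(ii) Put $a=(U-1)/2$. For $v\in V$ let

$$K_v=[0,2\Delta)\setminus\{a,\ a+2v,\ a+\Delta,\ a+2v+\Delta\}.$$

For every $w\in V$ we have $a<w$ and $2w\le a+2v<3w\le\Delta$. So the first two holes have ranks 0 and 2.

If $w\ne v$, the odd number $w$ does not divide $2v$. These two holes then lie in different classes, and $K_v$ accepts $w$. If $w=v$, they are consecutive holes of one class, and $K_v$ rejects $w$.

*The Figure.* Put $H=3(2^r+4m^3+1)$, so that $H=n^{o(1)}$. Place $[0,2\Delta)$ in row 0 and $[0,4\Delta)$ in row $H$. Starting in row 1, place the list of sets $J_b$, one to a row. After them allot $4m^2$ rows to each $v\in V$. Each allotted row is controlled by its own Boolean variable, and is either empty or equal to $K_v$. Apart from row $H$, all these rows lie below $H/3$.

A translation by $(w,0)$, with $w>0$, splits this figure exactly when $w\in V$ and all the rows allotted to $w$ are empty. We check that only horizontal translations can split it.

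(a) *Rows and columns are exchanged.* The $2\Delta$ points of row 0 have at most $2(H+1)<2\Delta$ possible partners.

(b) *Row $y$ goes to row $t-y$.* The set of occupied rows must be symmetric, so $t=H$. But row 1 is occupied and row $H-1$ is empty.

(c) *Row $y$ goes to row $y+t$, with $t\ne0$.* We may take $t>0$. Rows $t$ and $H-t$ must both be occupied, which forces $t=H$. The points of row 1 then have no partners.

(d) *Each row is reflected in one vertical axis.* This is impossible, because rows 0 and $H$ have different midpoints.

On these figures, then, $\psi_{\text{TWINS}}$ is the negation of the one-in-a-box predicate of the controlling variables. Each point variable is a constant or one of these variables. So the order is at least $m$. Q.E.D.

**Question.** Is the order in the plane at least a fixed positive power of $|R|$? Our construction is limited by the number of divisors of $\Delta$. A first step would be to decide whether, for some $\epsilon>0$ and arbitrarily large $n$, a nonempty subset of $\{1,\dots,n\}$ can be split by $n^\epsilon$ different translations.

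## BIBLIOGRAPHY

1. N. Alon, A. Moitra and B. Sudakov, *Nearly complete graphs decomposable into large induced matchings and their applications*, Proc. 44th ACM Sympos. Theory of Computing, 2012.

2. R. Beals, H. Buhrman, R. Cleve, M. Mosca and R. de Wolf, *Quantum lower bounds by polynomials*, J. ACM **48** (2001), 778–797.

3. F. A. Behrend, *On sets of integers which contain no three terms in arithmetical progression*, Proc. Nat. Acad. Sci. U.S.A. **32** (1946), 331–332.

4. M. Bun and J. Thaler, *The large-error approximate degree of* AC⁰, Theory of Computing **17** (2021).

5. A. R. Klivans and R. A. Servedio, *Learning DNF in time* $2^{\tilde O(n^{1/3})}$, J. Comput. System Sci. **68** (2004), 303–318.

6. M. Minsky and S. Papert, *Linearly unrecognizable patterns*, Proc. Sympos. Appl. Math., Vol. 19, Amer. Math. Soc., Providence, R.I., 1967.

7. M. Minsky and S. Papert, *Perceptrons: an introduction to computational geometry*, M.I.T. Press, Cambridge, Mass., 1969.

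8. B. W. Reichardt, *Reflections for quantum query algorithms*, Proc. 22nd ACM–SIAM Sympos. Discrete Algorithms, 2011, 560–569.

9. T. J. Rivlin, *Chebyshev polynomials*, 2nd ed., Wiley, New York, 1990.

10. I. Z. Ruzsa and E. Szemerédi, *Triple systems with no six points carrying three triangles*, Colloq. Math. Soc. János Bolyai **18** (1978), 939–945.

11. A. A. Sherstov and P. Wu, *Near-optimal lower bounds on the threshold degree and sign-rank of* AC⁰, Proc. 51st ACM Sympos. Theory of Computing, 2019; arXiv:1901.00988.
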